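# Towards Dimension-Free Shift Terms in Robust Out-of-Distribution Bounds via Adapted Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The out-of-distribution (OOD) bound of Zou et al. (2024) cuts the sample space into cells and compares the source and target histograms. Its appeal is that a small shift may stay inside the cells and go uncharged. We ask how well one partition can do this for a source and $k$ targets at once. Known constructions with cells of diameter $r$ bound the histogram distance by $W_1/r$ times a factor that grows with the dimension. We prove that the number of domains can replace the dimension. For any $k+1$ non-atomic distributions on any compact metric space, one partition achieves $O(k)\,W_1/r$ simultaneously for all pairs of their mixtures. In a Hilbert space the factor is $O(\sqrt k)$. Both orders are optimal, and in Euclidean $\mathbb R^d$ the optimal factor is $\Theta(\sqrt{\min\{k,d\}})$. The number of cells is an ordinary covering number.

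## 1 Introduction

A model trained in one domain is often used in several others. OOD generalization bounds account for this by adding a distance between domains to the in-distribution error. Zou et al. (2024) obtain such a distance from algorithmic robustness (Xu & Mannor, 2012). They partition the sample space into $K$ cells on which the loss varies little, and they relate this variation to the sharpness of the trained model. The shift then enters only through the $\ell_1$ distance between two histograms.

Their motivating picture is a translated distribution whose mass stays in its original cells, so that the distance vanishes. Whether this happens depends on the partition. Moving a concentrated distribution slightly across a cell boundary makes the distance maximal. Robustness limits how large the cells may be, but it does not say where to put their boundaries. This leads to our question:

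> *Given a source, $k$ targets and a cell diameter $r$, can one partition make every small shift among them look small?*

We measure shifts in the Wasserstein distance $W_1$. With one target, cells can be built along an optimal coupling. With several overlapping targets, the couplings give conflicting instructions at the same point, and intersecting the separate partitions destroys the cancellations within their cells. Random partitions handle all targets together, but lose a factor $\sqrt d$ in Euclidean space and $d$ in $\ell_1^d$. Neither method gives a dimension-free answer even for two targets.

Our contributions are the following.

- On every compact metric space, we obtain one partition whose histogram distance is $O(k)\,W_1/r$ on the whole convex hull of the domains. This gives a robust OOD bound whose shift term is independent of the dimension.
- By a different argument, we reduce the factor to $O(\sqrt k)$ in Hilbert spaces and, more generally, in 2-smooth Banach spaces.
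- We prove matching lower bounds. Two case studies give an exact formula for one target and show that the $\sqrt k$ loss already occurs for translated Gaussians.

## 2 Preliminary

**Notations.** The sample space $(\mathcal Z,\rho)$ is a compact metric space, and $B(c,t)$ is a closed ball. Unless stated otherwise, partitions are finite and Borel, and cells may be empty. The *mesh* of a partition is the largest diameter of a cell. For a signed measure $\mu$ of total mass zero, let $\|\mu\|_1=|\mu|(\mathcal Z)$ and
$$\|\mu\|_W=\sup\Big\{\int f\,d\mu:\ f\text{ is 1-Lipschitz}\Big\}.$$
By Kantorovich–Rubinstein duality, $W_1(P,Q)=\|P-Q\|_W$.

### 2.1 Problem formulation

The source $P_0$ and the targets $P_1,\dots,P_k$, with $k\ge1$, are non-atomic Borel probability measures on $\mathcal Z$. We write $\mathcal P$ for the set of their mixtures, as in group distributionally robust optimization (Sagawa et al., 2020). The *partition distance* of $\Pi=\{C_1,\dots,C_K\}$ is
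$$d_\Pi(P,Q)=\sum_{i=1}^K|P(C_i)-Q(C_i)|.$$
This is the population version of the distance $d_{(\epsilon,K)}$ of Zou et al. (2024).

**Definition 2.1 (Price of a common partition).** For a class of compact metric spaces, $\Gamma(k)$ is the infimum of the constants $\Gamma$ with the following property. For every space in the class, all $P_0,\dots,P_k$ and every $r>0$, some partition of mesh at most $r$ satisfies
$$d_\Pi(P,Q)\le\Gamma\,\frac{W_1(P,Q)}r\qquad\text{for all }P,Q\in\mathcal P.$$

Our baseline comes from random partitions.

**Proposition 2.2 (standard).** *If a random partition separates each pair $x,y$ with probability at most $\sigma\rho(x,y)/r$, then $\mathbb E\,d_\Pi(P,Q)\le2\sigma W_1(P,Q)/r$.*

Indeed, $d_\Pi(P,Q)$ is at most twice the probability that an optimally coupled pair is separated. For mesh $r$, the best $\sigma$ has order $\sqrt d$ in $\ell_2^d$ and $d$ in $\ell_1^d$ (Charikar et al., 1998).

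### 2.2 Algorithmic robustness

Let $\ell_f:\mathcal Z\to[0,M]$ be the loss of a model $f$. Write $\mathcal L_Q(f)$ for its mean under $Q$, and $\widehat{\mathcal L}_S(f)$ for its mean on a training set $S$.

**Definition 2.3 (Robustness; Xu & Mannor, 2012).** The robustness constant $\epsilon_\Pi(f,S)$ is the supremum of $|\ell_f(z)-\ell_f(z')|$ over $z\in S$ and $z'$ in the cell of $z$.

The partition distance is exactly what this notion has to pay for a shift. Among losses in $[0,M]$ that are constant on cells, the largest value of $\mathcal L_Q-\mathcal L_P$ is $\frac M2d_\Pi(P,Q)$. Lower bounds on $d_\Pi$ are therefore lower bounds on a worst-case risk gap.

## 3 Main Results

We first treat arbitrary metric spaces, then smooth norms and lower bounds. Throughout, fix *centers* $c_1,\dots,c_K\in\mathcal Z$ whose open balls of radius $s$ cover $\mathcal Z$. The usual construction assigns each point to its nearest center. We keep the centers and allow the cells an extra radius $R$.

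### 3.1 A Common Partition in Any Metric Space

**Theorem 3.1.** *For every $R>0$ there is a partition $\Pi=\{C_1,\dots,C_K\}$ with $C_i\subseteq B(c_i,s+R)$ such that*
$$d_\Pi(P,Q)\le\Lambda\,\frac{W_1(P,Q)}R\qquad\text{for all }P,Q\in\mathcal P,\tag{1}$$
*where $\Lambda=k+1$.*

*Remark.* The constant is the number of domains, and there is no additive error. Two nearby mixtures have nearby histograms even if the domains themselves are far apart. Taking $s=R=r/4$ gives mesh at most $r$, with $K$ the covering number at radius $r/4$.

The proof is in Appendices A and B. After discretization, choosing the cells is a convex problem. Its dual assigns a vector in $\mathbb R^k$ to each center. We bound the dual by selecting, at each point, a slowly varying convex combination of the vectors of nearby centers. This selection takes place in $\mathbb R^k$, so only $k$ enters the estimate.

**Corollary 3.2 (Robust OOD bound).** *Fix a partition with $K$ cells that satisfies (1), and let $S$ consist of $n$ independent samples from $P_0$. With probability at least $1-\delta$, for every model $f$ and every $Q\in\mathcal P$,*
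$$\mathcal L_Q(f)\le\widehat{\mathcal L}_S(f)+\epsilon_\Pi(f,S)+\frac M2\left(\Lambda\,\frac{W_1(P_0,Q)}R+\sqrt{\frac{2K\ln2+2\ln(1/\delta)}n}\right).$$

See Appendix A.3 for the proof. Any estimate of $\epsilon_\Pi$ in terms of the cell diameter, including one based on sharpness, can be inserted. Only the shift term is dimension-free, since $K$ remains a covering number. The partition depends on the domains but not on the sample or the model.

For a loss known to be Lipschitz, a direct transport bound needs no partition and no factor $\Lambda$. Theorem 3.1 supplies something different. The map that sends $C_i$ to $c_i$ is a deterministic quantizer that moves no point farther than $s+R$. After it, the mean of *every* bounded function is Lipschitz on $(\mathcal P,W_1)$.

### 3.2 Geometry and the Optimal Price

A Banach space is *$(2,D)$-smooth* if
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2\qquad\text{for all }x,y.$$
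Hilbert spaces have $D=1$, and $L_p$ with $2\le p<\infty$ has $D=\sqrt{p-1}$ (Pinelis, 1994).

**Theorem 3.3.** *If $\mathcal Z$ is a compact subset of a $(2,D)$-smooth Banach space, then Theorem 3.1 holds with $\Lambda=800D\sqrt k$. In Euclidean $\mathbb R^d$ it also holds with $\Lambda=4\sqrt d$.*

*Remark.* The second assertion uses ordinary smoothing and is included for completeness. We have not optimized the constant 800.

The proof is in Appendix C. We run a reversible random walk on a network of line segments, with edge weights adapted to the $k$ shifts. Smoothness of the norm makes the typical displacement diffusive. A bound on the cell diameter must hold for every point, however, so we suppress long moves separately at each time scale.

Neither dependence on $k$ can be improved, even if only the source–target pairs are considered.

**Theorem 3.4.** *Let $p\in[1,2]$, $\eta>0$ and $r=(k/4)^{1/p}$. There are non-atomic $P_0,\dots,P_k$ on a compact subset of $\ell_p^k$, with $W_1(P_0,P_j)\le(1+\eta)/2$ for all $j$, such that every partition of mesh at most $r$ satisfies*
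$$\frac1k\sum_{j=1}^kd_\Pi(P_0,P_j)\ge\frac12.$$

**Corollary 3.5.** *For the class of all compact metric spaces,*
$$\frac k4\le\Gamma(k)\le2(k+1).$$
*For the class of compact subsets of Euclidean $\mathbb R^d$,*
$$\tfrac12\sqrt{\min\{k,d\}}\le\Gamma(k)\le1600\sqrt{\min\{k,d\}}.$$

The proofs are in Appendix D. Thus, in Euclidean space, knowing the domains improves the worst-case order of Proposition 2.2 exactly when $k=o(d)$.

### 3.3 Case Study

We illustrate the results with a single target and with a family of translations. Both examples are proved in Appendix E.

**Example 3.6 (One target).** *Let $P,Q$ be non-atomic, with Jordan decomposition $P-Q=\mu_+-\mu_-$. Then*
$$\inf_{\operatorname{mesh}(\Pi)<r}d_\Pi(P,Q)=2\inf_\gamma\gamma\{(x,y):\rho(x,y)\ge r\}\le\frac{2W_1(P,Q)}r,$$
*where $\gamma$ ranges over the couplings of $\mu_+$ and $\mu_-$.*

Mass common to $P$ and $Q$ plays no role. A partition hides a shift only where the surplus lies near the deficit. This is stronger than asking that each point move a short distance. For instance, translate the uniform distribution on $[0,1]$ by $\tau<1$. Every partition of mesh below $1-\tau$ sees the full distance $2\tau$.

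**Example 3.7 (Translated Gaussians).** *In $\mathbb R^k$, let $P_0=N(0,I)$ and $P_j=N(\tau e_j,I)$, where $0<\tau\le1$. Every countable Borel partition of mesh $r\le\sqrt k/6$ satisfies*
$$\frac1k\sum_{j=1}^kd_\Pi(P_0,P_j)\ge\frac\tau4.$$

Here $W_1(P_0,P_j)=\tau$ and $\|P_0-P_j\|_1\le\tau$. The construction for Example 3.6 also works in $\mathbb R^k$ with countably many cells, so for each target alone the infimum is at most $2\tau/r$. A common partition still retains a quarter of the full distance on average, even with cells of diameter $\sqrt k/6$.

## 4 Related Work

Domain adaptation bounds commonly use a hypothesis-dependent divergence (Ben-David et al., 2010), or a Wasserstein distance together with a Lipschitz assumption (Shen et al., 2018). Mansour & Schain (2014) and Zou et al. (2024) instead compare domains on the cells of a robustness partition. Kawaguchi et al. (2022) sharpen the sampling term of robustness bounds. These works take the partition as given.

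The closest results concern partitions and noise chosen without knowledge of the domains. Random partitions of small diameter were developed by Bartal (1996) and Charikar et al. (1998), and were connected to Lipschitz extension by Lee & Naor (2005). Naor (2021) shows that the best $\sigma$ in Proposition 2.2 for $\ell_p^d$ has order $d^{\max\{1/2,1/p\}}$. Kumar et al. (2022) certify accuracy under Wasserstein shifts by randomizing the input. Gaussian noise of typical length $r$ gives a bound of order $\sqrt d\,W_1/r$. In fairness, Dwork et al. (2012) relate the disparity of Lipschitz maps between two groups to their earthmover distance, and Chierichetti et al. (2017) build balanced clusters by matching two groups. Example 3.6 uses the same matching idea. We are not aware of an earlier bound of the form (1) whose constant depends only on $k$, for $k\ge2$.

Our proofs borrow several tools. The selection in Appendix B is a generalized Steiner point (Przesławski & Yost, 1989). Its telescoping along nested sets is the idea behind convex body chasing in Bubeck et al. (2020) and Sellke (2020). The link with Lipschitz selection was suggested by the finiteness theorem of Fefferman & Shvartsman (2018), which we do not use. The weights in Appendix C come from the determinant argument of Kiefer & Wolfowitz (1960). The displacement estimate there is the forward–backward martingale argument that Naor et al. (2006) use for Markov type (Ball, 1992). The lower bound uses the cube, as in Enflo (1969).

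## 5 Conclusion

One partition can make all small shifts among $k+1$ domains look small, at a cost that does not grow with the dimension. The optimal cost has order $k$ in general metric spaces and $\sqrt k$ in Hilbert space. These are existence results for known domains, and the cells need not be connected. We have not addressed learning the cells from samples. For $\ell_p$ with $1<p<2$, our bounds leave the order between $k^{1/p}$ and $k$.

## A Tools and Reduction to Finite Spaces

### A.1 Cited results

- **Lyapunov's theorem** (Dvoretzky et al., 1951). Let $P_0,\dots,P_k$ be finite non-atomic measures, let $E$ be measurable, and let $p_1,\dots,p_N>0$ sum to one. Then $E$ has a measurable partition with $P_j(E_i)=p_iP_j(E)$ for all $i,j$.
- **Minimax theorem** (Sion, 1958). For a separately continuous convex–concave function on a product of compact convex sets, $\min\max=\max\min$.
- **Martingale inequality** (Pinelis, 1994, Theorem 3.5). A sum of $t$ martingale differences, each of norm at most $b$, in a separable $(2,D)$-smooth space has norm at least $a$ with probability at most $2\exp(-a^2/(2D^2b^2t))$.
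- **Bretagnolle–Huber–Carol inequality** (van der Vaart & Wellner, 1996, Proposition A.6.6). The frequencies of $n$ independent draws from a distribution on $K$ cells have $\ell_1$ error at least $a$ with probability at most $2^Ke^{-na^2/2}$.

### A.2 The finite problem

For a signed measure $\mu$ on a finite set and a stochastic matrix $\psi$, write $(\mu\psi)(i)=\sum_x\mu(x)\psi(x,i)$. Note that $\|\mu\psi\|_1\le\|\mu\|_1$. Real-valued Lipschitz functions extend without increasing their constant, so $\|\mu\|_W$ can be computed on any set containing the support of $\mu$.

**Proposition A.1.** *Let $X\subseteq\mathcal Z$ be finite, with every point within distance $s$ of a center. Let $V$ be a space of zero-mass signed measures on $X$, of dimension at most $k$. For every $R>0$ there is a stochastic matrix $\psi$ from $X$ to $\{1,\dots,K\}$, with $\psi(x,i)=0$ whenever $\rho(x,c_i)>s+R$, such that*
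$$\|\mu\psi\|_1\le\Lambda\|\mu\|_W/R\qquad\text{for all }\mu\in V.$$
*One may take (a) $\Lambda=k+1$ in general, (b) $\Lambda=800D\sqrt k$ in a $(2,D)$-smooth space, and (c) $\Lambda=4\sqrt d$ in Euclidean $\mathbb R^d$.*

Appendix B proves (a), and Appendix C proves (b) and (c). The case $V=\{0\}$ is trivial and the constants are nondecreasing in $k$, so there we assume $\dim V=k\ge1$.

*Proof of Theorems 3.1 and 3.3 from Proposition A.1.* By compactness, $s':=\max_z\min_i\rho(z,c_i)<s$. Let $V$ be the span of the measures $P_j-P_0$. Both $\|\cdot\|_1$ and $\|\cdot\|_W$ are norms on this finite-dimensional space. Hence $\|\mu\|_1\le A\|\mu\|_W$ on $V$ for some finite $A$.

Choose $\eta>0$ so small that
$$R':=R+s-s'-\eta\ge(1+\eta A)R.$$
Partition $\mathcal Z$ into finitely many nonempty Borel sets $E_x$ of diameter at most $\eta$, indexed by representatives $x\in E_x$. Put $\bar\mu=\sum_x\mu(E_x)\delta_x$. For $\mu\in V$,
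$$\|\bar\mu\|_W\le\|\mu\|_W+\eta\|\mu\|_1\le(1+\eta A)\|\mu\|_W.$$
Apply Proposition A.1 to $\{\bar\mu:\mu\in V\}$ with parameters $s'$ and $R'$. The resulting $\psi$ satisfies $\|\bar\mu\psi\|_1\le\Lambda\|\mu\|_W/R$. It is supported on pairs with $\rho(x,c_i)\le s+R-\eta$.

By Lyapunov's theorem, split each $E_x$ into sets $E_{x,i}$, one for each $i$ with $\psi(x,i)>0$, such that $P_j(E_{x,i})=\psi(x,i)P_j(E_x)$ for all $j$. Let $C_i=\bigcup_xE_{x,i}$. Then $C_i\subseteq B(c_i,s+R)$, and $\mu(C_i)=(\bar\mu\psi)(i)$ for all $\mu\in V$. Every difference of two mixtures lies in $V$, which proves (1). ∎

### A.3 Proof of Corollary 3.2

Let $p_i$ be the fraction of $S$ in $C_i$, and let $q_i=Q(C_i)$. Let $b_i$ be the mean training loss in $C_i$, with $b_i=0$ if $p_i=0$. If $p_i>0$, then $\ell_f\le b_i+\epsilon_\Pi$ on $C_i$. Therefore, in all cases,
$$\int_{C_i}\ell_f\,dQ\le\min\{p_i,q_i\}(b_i+\epsilon_\Pi)+M(q_i-p_i)_+.$$
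Summing gives
$$\mathcal L_Q(f)\le\widehat{\mathcal L}_S(f)+\epsilon_\Pi+\frac M2\sum_i|q_i-p_i|.$$
The last sum is at most $d_\Pi(Q,P_0)+\sum_i|P_0(C_i)-p_i|$. Bound the first term by (1) and the second by the Bretagnolle–Huber–Carol inequality. The event used does not depend on $f$ or $Q$. ∎

## B General Metric Spaces

We prove Proposition A.1(a). Choose a basis $\mu_1,\dots,\mu_k$ of $V$ and put
$$v(x)=(\mu_1(x),\dots,\mu_k(x)),\qquad\mu_\theta(x)=\langle\theta,v(x)\rangle,\qquad N(\theta)=\|\mu_\theta\|_W.$$
Then $N$ is a norm on $\mathbb R^k$. Let $I(x)=\{i:\rho(x,c_i)\le s+R\}$. Let $\Psi$ be the set of stochastic matrices whose row $x$ is supported on $I(x)$, and put $v_i(\psi)=\sum_x\psi(x,i)v(x)$. We must show that
$$\min_{\psi\in\Psi}\ \max_{N(\theta)=1}\ \sum_i|\langle\theta,v_i(\psi)\rangle|\le\frac{k+1}R.\tag{2}$$

**Step 1: duality.** Replace the maximum in (2) by a maximum over probability measures $\lambda$ on $\{N=1\}$, and apply the minimax theorem. It then suffices to bound $\min_\psi\sum_i|v_i(\psi)|_\lambda$ for each fixed $\lambda$, where
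$$|\xi|_\lambda=\int|\langle\theta,\xi\rangle|\,d\lambda(\theta).$$
This seminorm is the support function of a compact symmetric convex set $U\subseteq\mathbb R^k$. A second application of the minimax theorem gives
$$\min_{\psi\in\Psi}\sum_i|v_i(\psi)|_\lambda=\max_{u_1,\dots,u_K\in U}\ \sum_x\min_{i\in I(x)}\langle u_i,v(x)\rangle.\tag{3}$$
Fix $u_1,\dots,u_K\in U$.

**Step 2: averaging over radii.** For $x\in X$, $t\ge s$ and $\xi\in\mathbb R^k$, define
$$h_{x,t}(\xi)=\max\{\langle u_i,\xi\rangle:\rho(x,c_i)\le t\},\qquad H_x(\xi)=\frac1R\int_s^{s+R}h_{x,t}(\xi)\,dt.$$
We have $|h_{x,t}(\xi)|\le|\xi|_\lambda$. If $a=\rho(x,y)$, the triangle inequality gives $h_{x,t}\le h_{y,t+a}$. Hence
$$H_x(\xi)-H_y(\xi)\le\frac1R\left(\int_{s+R}^{s+R+a}-\int_s^{s+a}\right)h_{y,t}(\xi)\,dt\le\frac{2|\xi|_\lambda}R\,\rho(x,y).\tag{4}$$
The function $H_x$ is a convex combination of finitely many maxima of linear forms. It is therefore piecewise linear, and its gradient lies almost everywhere in $\operatorname{conv}\{u_i:i\in I(x)\}$.

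**Step 3: the selection.** Let
$$L=\Big\{\sum_xf(x)v(x):\ f:X\to\mathbb R\text{ is 1-Lipschitz}\Big\}.$$
Since $\sum_xv(x)=0$, we may fix the value of $f$ at one point. Thus $L$ is a symmetric polytope. Its support function is $N$, so its volume $|L|$ is positive. If $\mathbf n$ is the outer unit normal at a point $\xi$ of a facet, then $N(\mathbf n)=\langle\xi,\mathbf n\rangle$.

Define
$$F(x)=\frac1{|L|}\int_L\nabla H_x(\xi)\,d\xi\ \in\ \operatorname{conv}\{u_i:i\in I(x)\}.$$
The sum on the right of (3) is at most $\sum_x\langle F(x),v(x)\rangle$. By the divergence theorem and (4),
$$\begin{aligned}
\sum_x\langle F(x),v(x)\rangle&=\frac1{|L|}\int_{\partial L}\sum_xH_x(\xi)\,\mu_{\mathbf n}(x)\,dS(\xi)\\
&\le\frac2{R|L|}\int_{\partial L}|\xi|_\lambda\,N(\mathbf n)\,dS(\xi)\\
&=\frac2{R|L|}\int_{\partial L}|\xi|_\lambda\,\langle\xi,\mathbf n\rangle\,dS(\xi)\\
&=\frac{2(k+1)}R\cdot\frac1{|L|}\int_L|\xi|_\lambda\,d\xi.
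\end{aligned}$$
The last equality is the divergence theorem again. By homogeneity, the locally Lipschitz field $|\xi|_\lambda\,\xi$ has divergence $(k+1)|\xi|_\lambda$ almost everywhere.

Finally, let $\xi$ be uniform on $L$ and let $N(\theta)=1$. The variable $\langle\theta,\xi\rangle$ lies in $[-1,1]$. Its density is even, and by the Brunn–Minkowski inequality it is nonincreasing on $[0,1]$. Thus $\mathbb E|\langle\theta,\xi\rangle|\le1/2$. Integrating in $\lambda$ gives $|L|^{-1}\int_L|\xi|_\lambda\,d\xi\le1/2$, which proves (2). ∎

## C Smooth Normed Spaces

### C.1 A random walk adapted to the domains

Let $G$ be a finite connected simple graph with edge set $E$, oriented arbitrarily. Write $\nabla_eg$ for the increment of a function $g$ along $e$. For positive edge weights $\pi$ and a zero-mass measure $\mu$ on the vertices, put
$$\mathcal E_\pi(g)=\sum_e\pi_e(\nabla_eg)^2,\qquad\|\mu\|_G=\max\{\langle g,\mu\rangle:|\nabla_eg|\le1\text{ for all }e\}.$$

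**Lemma C.1.** *For every $k$-dimensional space $V$ of zero-mass measures on the vertices, there is a strictly positive probability vector $\pi$ on $E$ such that*
$$\langle g,\mu\rangle^2\le2k\,\|\mu\|_G^2\,\mathcal E_\pi(g)\qquad\text{for all }\mu\in V\text{ and all }g.$$

*Proof.* Let $\Delta_\pi$ be the Laplacian with quadratic form $\mathcal E_\pi$. It is invertible on zero-sum vectors, and $\mathcal Q_\pi(\mu)=\langle\mu,\Delta_\pi^{-1}\mu\rangle$ is positive definite on $V$. Choose $\pi$ to minimize $\log\det\mathcal Q_\pi$ over probability vectors with all $\pi_e\ge1/(2|E|)$. The determinant is taken in any fixed basis of $V$.

Let $\mu_1,\dots,\mu_k$ be orthonormal for this $\mathcal Q_\pi$. Put $g_j=\Delta_\pi^{-1}\mu_j$ and $a_e=\sum_j(\nabla_eg_j)^2$. Then
$$\sum_e\pi_ea_e=k,\qquad\frac\partial{\partial\pi_e}\log\det\mathcal Q_\pi=-a_e.$$
First-order optimality gives $\sum_e\pi'_ea_e\le k$ for every feasible $\pi'$. Take $\pi'$ to be the average of the uniform vector and the point mass at $e$. This shows that $a_e\le2k$ for every $e$.

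For $\mu=\sum_j\theta_j\mu_j$, the function $g_\mu=\sum_j\theta_jg_j$ has increments of size at most $\sqrt{2k}\,\|\theta\|_2$. Hence
$$\|\theta\|_2^2=\mathcal Q_\pi(\mu)=\langle g_\mu,\mu\rangle\le\sqrt{2k}\,\|\theta\|_2\|\mu\|_G,$$
so $\mathcal Q_\pi(\mu)\le2k\|\mu\|_G^2$. The Cauchy–Schwarz inequality $\langle g,\mu\rangle^2\le\mathcal Q_\pi(\mu)\mathcal E_\pi(g)$ finishes the proof. ∎

With these weights, let $m(v)=\frac12\sum_{e\ni v}\pi_e$. This is a probability vector. Define a Markov matrix by $\mathsf P(v,v)=1/2$ and $\mathsf P(v,w)=\pi_{vw}/(4m(v))$ for adjacent $v,w$. It is irreducible and reversible for $m$, and its eigenvalues lie in $[0,1]$. Moreover,
$$\langle g,(I-\mathsf P)g\rangle_{L^2(m)}=\mathcal E_\pi(g)/4.$$

**Lemma C.2.** *For $\mu\in V$ and every integer $t\ge0$,*
$$\Big\|\frac{\mu\mathsf P^t}m\Big\|_{L^2(m)}^2\le\frac{8k\|\mu\|_G^2}{t+1}.$$

*Proof.* Expand $\mu/m=\sum_i\alpha_i\phi_i$ in orthonormal eigenfunctions of $\mathsf P$, with eigenvalues $\beta_i$. Since $\mu$ has mass zero, only eigenvalues $\beta_i<1$ occur. Put
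$$g=\sum_i\frac{\alpha_i}{1-\beta_i}\phi_i,\qquad A=\sum_i\frac{\alpha_i^2}{1-\beta_i}.$$
Then $\langle g,\mu\rangle=A$ and $\mathcal E_\pi(g)=4A$. Lemma C.1 gives $A\le8k\|\mu\|_G^2$.

By reversibility, $(\mu\mathsf P^t)/m=\mathsf P^t(\mu/m)$. Its squared norm is $\sum_i\beta_i^{2t}\alpha_i^2$. This is at most $A/(t+1)$, because $\beta^{2t}(1-\beta)\le1/(t+1)$ on $[0,1]$. ∎

**Lemma C.3.** *Give each vertex $v$ a position $z(v)$ in a $(2,D)$-smooth space, with adjacent positions at most $h$ apart. Let $(Y_t)$ be the walk started from $m$. For integers $t,j\ge1$,*
$$\Pr\big(\|z(Y_t)-z(Y_0)\|>4Dh\sqrt{jt}\big)\le4e^{-2j}.$$

*Proof.* Let $b(v)=\mathbb E[z(Y_1)-z(Y_0)\mid Y_0=v]$. The walk stays put with probability $1/2$, so $\|b(v)\|\le h/2$. Define
$$\Sigma=\sum_{i=0}^{t-1}\big(z(Y_{i+1})-z(Y_i)-b(Y_i)\big),\qquad\Sigma'=\sum_{i=1}^t\big(z(Y_{i-1})-z(Y_i)-b(Y_i)\big).$$
The first is a sum of martingale differences. By reversibility, so is the second when read backwards. All differences have norm at most $3h/2$. By Pinelis's inequality, each sum has norm at least $3Dh\sqrt{jt}$ with probability at most $2e^{-2j}$.

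Subtracting the sums gives
$$z(Y_t)-z(Y_0)=\tfrac12(\Sigma-\Sigma')+\tfrac12\big(b(Y_0)-b(Y_t)\big).$$
Outside the two exceptional events, this has norm at most $3Dh\sqrt{jt}+h/2$. Since $D\ge1$, that is at most $4Dh\sqrt{jt}$. ∎

### C.2 Proof of Proposition A.1(b)

**The network.** Let $h=R/(36D\,2^{J/2})$. Take the integer $J\ge1$ so large that $h$ is at most $0.4$ times the smallest distance between distinct points of $X$. Join each pair $x,y\in X$ by a path of $\lceil\|x-y\|/h\rceil$ edges. Its interior vertices are new, and their positions are equally spaced on the segment from $x$ to $y$. Call the resulting graph $G$.

Each edge has length at most $h$, and the path from $x$ to $y$ has at most $\sqrt2\|x-y\|/h$ edges. Thus $\|\mu\|_G\le\sqrt2\|\mu\|_W/h$ for $\mu\in V$. Take the walk $\mathsf P$ of Appendix C.1. For $\mu\in V$, put
$$\nu_i=\mu\mathsf P^{2^i-1},\qquad B_\mu=4\sqrt k\,\|\mu\|_W/h.$$
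Lemma C.2 gives
$$\|\nu_i\|_1\le\|\nu_i/m\|_{L^2(m)}\le B_\mu2^{-i/2}.\tag{5}$$

**Truncation.** For $0\le i<J$, let $R_i=4Dh\sqrt{(J-i)2^i}$, and define a Markov matrix $\mathsf T_i$ as follows. From $v$, run the walk for $2^i$ steps. If the final position is farther than $R_i$ from $z(v)$, return to $v$. Let $q_i(v)$ be the probability of this return. By Lemma C.3,
$$\sum_vm(v)q_i(v)^2\le\sum_vm(v)q_i(v)\le4e^{-2(J-i)}.$$
By Cauchy–Schwarz and (5),
$$\|\nu_i(\mathsf T_i-\mathsf P^{2^i})\|_1\le2\sum_v|\nu_i(v)|\,q_i(v)\le4B_\mu2^{-i/2}e^{-(J-i)}.\tag{6}$$

Let $\mathsf T=\mathsf T_0\mathsf T_1\cdots\mathsf T_{J-1}$. This matrix is the same for all $\mu\in V$. Telescoping gives
$$\mu\mathsf T=\nu_J+\sum_{i=0}^{J-1}\nu_i(\mathsf T_i-\mathsf P^{2^i})\mathsf T_{i+1}\cdots\mathsf T_{J-1}.$$
Markov matrices contract $\|\cdot\|_1$, so (5) and (6) imply
$$\|\mu\mathsf T\|_1\le B_\mu2^{-J/2}\Big(1+4\sum_{j\ge1}(\sqrt2/e)^j\Big)\le5.4\,B_\mu2^{-J/2}\le\frac{800D\sqrt k\,\|\mu\|_W}R.\tag{7}$$

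**Displacement.** By Cauchy–Schwarz,
$$\sum_{j\ge1}\sqrt j\,2^{-j/2}\le\Big(\sum_{j\ge1}j2^{-j/2}\Big)^{1/2}\Big(\sum_{j\ge1}2^{-j/2}\Big)^{1/2}<4.5.$$
Hence every move made by $\mathsf T$ has length at most $\sum_iR_i\le18Dh2^{J/2}=R/2$.

Define $\psi$ by applying $\mathsf T$ and then choosing a center nearest to the final position, with a fixed rule for ties. From $x\in X$, that position is within $R/2$ of $x$, and hence within $s+R/2$ of some center. The chosen center is therefore within $s+R$ of $x$. The last step contracts $\|\cdot\|_1$, so (7) proves the claim. ∎

### C.3 Proof of Proposition A.1(c)

From $x$, draw a uniform point of the Euclidean ball $B(x,R/2)$ and choose a nearest center. As above, that center is within $s+R$ of $x$.

Let $\omega_d$ be the volume of the unit ball, so that $\omega_{d-1}/\omega_d\le\sqrt d$. Slicing parallel to $x-y$ gives
$$\operatorname{vol}\big(B(x,R/2)\setminus B(y,R/2)\big)\le\|x-y\|\,\omega_{d-1}(R/2)^{d-1}.$$
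Thus $\|\psi(x,\cdot)-\psi(y,\cdot)\|_1\le4\sqrt d\,\|x-y\|/R$. For any signs $\sigma_i$, the function $x\mapsto\sum_i\sigma_i\psi(x,i)$ is therefore $(4\sqrt d/R)$-Lipschitz. Integrate it against $\mu$ and maximize over the signs. ∎

## D Lower Bounds

*Proof of Theorem 3.4.* Let
$$\mathcal Z=\big([-\tfrac12-\eta,-\tfrac12]\cup[\tfrac12,\tfrac12+\eta]\big)^k.$$
Let $P_0$ be uniform on $\mathcal Z$, and let $P_j$ be $P_0$ conditioned on $x_j>0$. Then $d(P_j-P_0)=\operatorname{sign}(x_j)\,dP_0$. Translating the half $\{x_j<0\}$ by $(1+\eta)e_j$ shows that $W_1(P_0,P_j)\le(1+\eta)/2$.

Let $C$ be a nonempty cell and fix $a\in C$. Each coordinate in which $x\in C$ and $a$ have different signs contributes at least $1$ to $\|x-a\|_p^p$. So there are at most $r^p=k/4$ such coordinates, and
$$\sum_j|P_j(C)-P_0(C)|\ge\int_C\sum_j\operatorname{sign}(a_j)\operatorname{sign}(x_j)\,dP_0(x)\ge\frac k2P_0(C).$$
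Sum over the cells. ∎

*Proof of Corollary 3.5.* For the upper bounds, apply Theorems 3.1 and 3.3 with $R=r/2-s$, where $s/r$ is arbitrarily small. For the lower bounds, Theorem 3.4 forces $\Gamma(k)\ge(k/4)^{1/p}/(1+\eta)$. Let $\eta\to0$ and take $p=1$ or $p=2$. In $\mathbb R^d$, use the example with $\min\{k,d\}$ targets and set any remaining targets equal to $P_0$. ∎

## E Case Study

### E.1 One target

Given a partition of mesh less than $r$, couple mass $\min\{\mu_+(C),\mu_-(C)\}$ within each cell $C$, and couple the remainder arbitrarily. The remainder has mass $d_\Pi(P,Q)/2$. This proves "$\ge$" in the identity of Example 3.6.

Conversely, fix a coupling $\gamma$ and a partition $\{E_a\}$ of mesh at most $\eta<r$. Call a pair $(a,b)$ *close* if $\operatorname{diam}(E_a\cup E_b)<r$. Let $\mathcal Z_+,\mathcal Z_-$ be a Hahn decomposition for $P-Q$.

For each close pair, choose a subset of $E_a\cap\mathcal Z_+$ of $\mu_+$-mass $\gamma(E_a\times E_b)$, and a subset of $E_b\cap\mathcal Z_-$ of the same $\mu_-$-mass. These sets can all be chosen disjoint, because $\mu_\pm$ are non-atomic and are the marginals of $\gamma$. The union of the two sets for a close pair is a cell of diameter less than $r$ with equal $P$-mass and $Q$-mass. Make the remainder of each $E_a$ one further cell.

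The remainders carry total $|P-Q|$-mass
$$2\sum_{(a,b)\text{ not close}}\gamma(E_a\times E_b)\le2\gamma\{\rho\ge r-2\eta\}.$$
Letting $\eta\to0$ proves "$\le$". The final inequality in Example 3.6 is Markov's inequality for an optimal coupling of $\mu_+$ and $\mu_-$, whose cost is $\|P-Q\|_W$. ∎

### E.2 Translated Gaussians

Let $X\sim P_0$ and $g_j(x)=e^{\tau x_j-\tau^2/2}-1$. Then $d(P_j-P_0)=g_j\,dP_0$, and
$$\mathbb Eg_j(X)^2=e^{\tau^2}-1,\qquad\mathbb E[\sin(X_j)g_j(X)]=e^{-1/2}\sin\tau.$$
Choose a point in each nonempty cell, and let $a(x)$ be the point chosen in the cell of $x$. Then $\|a(x)-x\|_2\le r$. Since the sine is bounded by $1$ and is 1-Lipschitz,
$$\begin{aligned}
\sum_jd_\Pi(P_0,P_j)&\ge\mathbb E\sum_j\sin(a_j(X))\,g_j(X)\\
&\ge ke^{-1/2}\sin\tau-r\,\mathbb E\Big(\sum_jg_j(X)^2\Big)^{1/2}\\
&\ge ke^{-1/2}\sin\tau-r\sqrt{k(e^{\tau^2}-1)}.
\end{aligned}$$
For $0<\tau\le1$, we have $e^{-1/2}\sin\tau\ge\tau/2$ and $\sqrt{e^{\tau^2}-1}\le3\tau/2$. When $r\le\sqrt k/6$, the right side is at least $k\tau/4$. ∎
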